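# Discrete gradient method: a short proof of the stationarity theorem of Bagirov, Karasözen and Sezer

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem for the discrete gradient method. If the objective function is locally Lipschitz and its initial level set is bounded, then all inner loops of the method terminate. If the approximation assumption of Bagirov, Karasözen and Sezer also holds, then every accumulation point of the outer iterates is Clarke stationary. One observation handles both inner loops: while the parameters of the method stay fixed, the pairs formed by a function value and a discrete gradient are bounded and uniformly separated, so there are only finitely many of them.

**Keywords:** nonsmooth optimization, derivative-free optimization, discrete gradients, Clarke stationarity.

**Mathematical Subject Classification:** 65K05, 90C56.

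## 1 Introduction

We are concerned with the problem

$$\text{minimize} \quad f(x) \quad \text{subject to} \quad x \in \mathbb{R}^n, \tag{1}$$

in which $f$ is locally Lipschitz and only its values can be computed.

Bagirov, Karasözen and Sezer [1] proposed the discrete gradient method for problem (1). It follows the pattern of Wolfe's conjugate subgradient method [2], with vectors of difference quotients in place of subgradients. Their main result [1, Theorem 1] concerns semismooth quasidifferentiable functions whose subdifferentials and superdifferentials are polytopes. It states that accumulation points are Clarke stationary, provided that the initial level set is bounded and an approximation assumption (Assumption 1 below) holds.

Kiwiel [3] extended the method to an approximate bundle method and dispensed with bounded level sets, allowing instead that the function values tend to $-\infty$. Recently Kimiaei, Babaie-Kafaki and Aminifard [4] analysed a conjugate subgradient variant under the approximation assumption of [1] and some further conditions.

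Most of the proof in [1] is spent on showing that two nested loops terminate. This takes four steps:

1. The discrete gradients are bounded by an explicit multiple of the Lipschitz constant.
2. The decrease of the least norm over their convex hull is estimated by optimizing a quadratic bound.
3. The resulting recursion is solved, which terminates the search for a descent direction.
4. A separate summation of function decreases terminates the loop of descent steps.

In this paper these four steps are replaced by one linear inequality and one application of the Bolzano–Weierstrass theorem. Whenever the method computes a discrete gradient $v$ at a point $x$, we record the pair $(f(x),v)$. A successful descent test moves the first component away from all its earlier values. A failed test moves the second component away from all those found in the current search. For fixed parameters the records lie in a bounded set, which has room for only finitely many of them. No result of [1] is used, and no hypothesis is added.

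The idea that a failed test keeps a new subgradient away from the old ones is classical. We take it from the analysis of the bundling mechanism for convex functions by Hiriart-Urruty and Lemaréchal [5, Chapter IX], which is the closest earlier argument known to us. On its own it would replace steps 2 and 3. We also remove step 4, by adjoining the function value, and step 1, by noting that the bound may depend on the parameters and can then be read off the definition. The final passage to the limit is essentially that of [1]. Our step-by-step comparison is with [1]; the paper [3] is cited for its result only.

The paper is arranged in the following way. Definitions are collected in Section 2. The separation inequality is proved in Section 3 and the convergence theorem in Section 4. Section 5 contains concluding comments.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $S_1$ for the unit sphere, and co for the convex hull. If $w$ is the point of least norm in a convex set $K$, then

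$$\langle v,w\rangle\ge\|w\|^2\quad\text{for all } v\in K, \tag{2}$$

because $\|w+t(v-w)\|^2$ has a nonnegative derivative at $t=0$.

### 2.1 The Clarke subdifferential

For a locally Lipschitz function $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(y^m)$, taken along points of differentiability $y^m\to x$. The point $x$ is called stationary if $0\in\partial f(x)$. The only fact we need from nonsmooth analysis is that $\partial f$ has a closed graph [6, Proposition 2.1.5]:

$$y^m\to x,\quad \xi^m\in\partial f(y^m),\quad \xi^m\to\xi\qquad\Longrightarrow\qquad \xi\in\partial f(x). \tag{3}$$

### 2.2 Discrete gradients

The definitions in this subsection come from [1]. Fix $\alpha\in(0,1]$. Let $G=\{-1,1\}^n$, and let $P$ be the set of functions $z:(0,\infty)\to(0,\infty)$ with $z(\lambda)/\lambda\to0$ as $\lambda\to+0$. Given $x\in\mathbb{R}^n$, $g\in S_1$, $e\in G$, $z\in P$ and $\lambda>0$, choose an index $i$ for which $|g_i|$ is largest, and put

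$$y^0=x+\lambda g,\qquad y^j=y^0+z(\lambda)\,(\alpha e_1,\dots,\alpha^je_j,0,\dots,0),\quad j=1,\dots,n.$$

**Definition 1** *The discrete gradient $v=\Gamma(x,g,e,z,\lambda)$ is given by*

$$v_j=\frac{f(y^j)-f(y^{j-1})}{z(\lambda)\alpha^je_j}\quad(j\ne i),\qquad v_i=\frac{f(x+\lambda g)-f(x)-\lambda\sum_{j\ne i}v_jg_j}{\lambda g_i}.$$

We use two immediate consequences. First, the formula for $v_i$ says that

$$f(x+\lambda g)-f(x)=\lambda\langle v,g\rangle. \tag{4}$$

The second is the following.

**(B)** *For fixed $z$ and $\lambda$, the discrete gradients at the points of a bounded set form a bounded set.*

Indeed, the continuous function $f$ is then evaluated only on a bounded set, and the denominators are bounded away from zero, since $|e_j|=1$ and $|g_i|\ge n^{-1/2}$.

Let $D_0(x,\lambda)$ be the closed convex hull of the vectors $\Gamma(x,g,e,z,\lambda)$ over all $g\in S_1$, $e\in G$ and admissible $z\in P$. One may admit every $z\in P$ or, following [1, Remark 6], only sufficiently small ones. Our proof covers both conventions, as it requires only that the method itself use admissible $z$.

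The approximation assumption of [1] at a point $x$ reads as follows.

**Assumption 1** *For each $\varepsilon>0$ there are $\eta>0$ and $\bar\lambda>0$ such that, whenever $\|x'-x\|<\eta$ and $0<\lambda<\bar\lambda$,*

$$D_0(x',\lambda)\subset\bigcup_{\|y-x\|\le\varepsilon}\partial f(y)+\{u:\|u\|<\varepsilon\}.$$

## 3 Computation of descent directions

The direction search of [1] takes a point $x$ and parameters $z\in P$, $\lambda>0$, $\delta>0$ and $c\in(0,1)$.

**Algorithm 1** Direction search.

*Step 1.* Pick $g^1\in S_1$ and $e\in G$. Put $v^1=\Gamma(x,g^1,e,z,\lambda)$ and $l=1$.

*Step 2.* Let $w^l$ be the point of least norm in $\operatorname{co}\{v^1,\dots,v^l\}$. If $\|w^l\|\le\delta$, return $w^l$.

*Step 3.* Put $g^{l+1}=-w^l/\|w^l\|$. Return $w^l$ if

$$f(x+\lambda g^{l+1})-f(x)\le-c\lambda\|w^l\|. \tag{5}$$

*Step 4.* Put $v^{l+1}=\Gamma(x,g^{l+1},e,z,\lambda)$, increase $l$ by one and go to Step 2.

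**Proposition 1** *Any two discrete gradients computed in the same run of Algorithm 1 are more than $(1-c)\delta$ apart.*

**Proof:** Suppose that $v^{l+1}$ is computed, and let $j\le l$. Then $\|w^l\|>\delta$ and (5) fails, so (4) gives

$$\langle v^{l+1},g^{l+1}\rangle>-c\|w^l\|. \tag{6}$$

By (2), $\langle v^j,g^{l+1}\rangle\le-\|w^l\|$. Since $g^{l+1}$ is a unit vector,

$$\|v^{l+1}-v^j\|\ \ge\ \langle v^{l+1}-v^j,g^{l+1}\rangle\ >\ (1-c)\|w^l\|\ >\ (1-c)\delta. \qquad\triangle$$

## 4 The discrete gradient method

The method of [1] uses positive sequences $\delta_k\to0$ and $\lambda_k\to0$, admissible functions $z_k\in P$, and constants $0<c_2\le c_1<1$. We state it with a running point $x$ in place of doubly indexed iterates.

**Algorithm 2** Discrete gradient method.

*Step 1.* Pick $x^0\in\mathbb{R}^n$. Put $x=x^0$ and $k=0$.

*Step 2.* Run Algorithm 1 at $x$ with $(z,\lambda,\delta,c)=(z_k,\lambda_k,\delta_k,c_1)$. Let $w$ be the vector returned.

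*Step 3.* If $\|w\|\le\delta_k$, put $x^{k+1}=x$, increase $k$ by one and go to Step 2.

*Step 4.* Put $g=-w/\|w\|$ and find the largest $\sigma\ge0$ for which

$$f(x+\sigma g)-f(x)\le-c_2\sigma\|w\|. \tag{7}$$

Replace $x$ by $x+\sigma g$ and go to Step 2.

The part of the computation performed with a given value of $k$ will be called *stage $k$*. Let $M(x^0)=\{x\in\mathbb{R}^n:f(x)\le f(x^0)\}$.

**Theorem 1** *Let $f$ be locally Lipschitz and let $M(x^0)$ be bounded. Then every stage of Algorithm 2 is finite, so the method generates an infinite sequence $\{x^k\}\subset M(x^0)$. If Assumption 1 holds at an accumulation point $x^*$ of this sequence, then $0\in\partial f(x^*)$. In particular, if Assumption 1 holds everywhere, then all accumulation points are stationary.*

**Proof:** Suppose that Step 4 is reached with $x\in M(x^0)$. The numbers $\sigma\ge0$ satisfying (7) form a closed set. This set is bounded, because (7) implies $x+\sigma g\in M(x^0)$, and it contains $\lambda_k$, by (5) and $c_2\le c_1$. Hence Step 4 is well defined, keeps $x$ in $M(x^0)$, and lowers $f$ by more than $c_2\lambda_k\delta_k$.

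Fix $k$. Each time a discrete gradient $v$ is computed at a point $x$ during stage $k$, record the pair

$$(f(x),v)\in\mathbb{R}^{n+1}.$$

The records are bounded, by (B) and the boundedness of $M(x^0)$. They are also uniformly separated:

- Two records from the same run of Algorithm 1 differ by more than $(1-c_1)\delta_k$ in the second component, by Proposition 1.
- Two records from different runs differ by more than $c_2\lambda_k\delta_k$ in the first component, because Step 4 of Algorithm 2 was performed between them.

By the Bolzano–Weierstrass theorem there are only finitely many records. Every pass through either loop produces a record, so stage $k$ ends.

Now let $\varepsilon>0$, and take $\eta$ and $\bar\lambda$ from Assumption 1 at $x^*$. Choose $k$ with $\|x^{k+1}-x^*\|<\eta$, $\lambda_k<\bar\lambda$ and $\delta_k<\varepsilon$. The vector $w$ that ends stage $k$ belongs to $D_0(x^{k+1},\lambda_k)$ and has $\|w\|<\varepsilon$. Assumption 1 therefore provides $y$ and $\xi\in\partial f(y)$ with

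$$\|y-x^*\|\le\varepsilon,\qquad\|\xi\|<2\varepsilon.$$

Letting $\varepsilon\to0$ and using (3), we obtain $0\in\partial f(x^*)$. $\triangle$

**Remark 1** Theorem 1 contains [1, Theorem 1], since the functions considered there are locally Lipschitz by definition. Semismoothness, quasidifferentiability and the polytope condition serve in [1] to motivate Assumption 1. Once that assumption is made, neither proof needs them.

**Remark 2** The proof that all stages are finite uses only the continuity of $f$ and the boundedness of $M(x^0)$. No Lipschitz constant enters it.

**Remark 3** The proof is unchanged if Step 4 takes any $\sigma\ge\lambda_k$ satisfying (7). This includes the practical step rule of [1, Remark 10].

### 4.1 The length of a direction search

The proof of Theorem 1 is complete and does not use this subsection. The longer argument of [1] has a by-product, however. If the discrete gradients have norm at most $C$, it bounds the length of a run of Algorithm 1 by a quantity of order $C^2(1-c)^{-2}\delta^{-2}\log(C/\delta)$ as $\delta\to0$ [1, Proposition 8]. The inequalities (2) and (6) also give such a bound, without the logarithm. The argument is adapted from the mistake bound of Li and Long for maximum margin classifiers [7].

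**Proposition 2** *Suppose that a run of Algorithm 1 computes $v^1,\dots,v^m$, all of norm at most $C$, where $C>0$. Then*

$$m<1+\frac{C^2}{(1-c)^2\delta^2}.$$

**Proof:** Put $u^0=0$ and $u^l=w^l/\|w^l\|^2$ for $1\le l<m$. All these vectors have norm less than $1/\delta$. For $1\le l<m$ we have

$$\langle u^l,v^l\rangle\ge1,\qquad\langle u^{l-1},v^l\rangle<c,\qquad\langle u^l,u^{l-1}\rangle\ge\|u^{l-1}\|^2.$$

The first inequality is (2). The other two are trivial for $l=1$. For $l>1$ they follow from (6) and from (2) with $v=w^{l-1}$, respectively.

The first two inequalities give $\|u^l-u^{l-1}\|>(1-c)/C$. The third then gives

$$\|u^l\|^2-\|u^{l-1}\|^2\ \ge\ \|u^l-u^{l-1}\|^2\ >\ (1-c)^2/C^2.$$

Summing over $l$ yields $(m-1)(1-c)^2/C^2\le\|u^{m-1}\|^2<\delta^{-2}$. $\triangle$

## 5 Conclusions

We have reproved the convergence theorem of [1] for locally Lipschitz functions that have a bounded initial level set and satisfy Assumption 1. Both inner loops stop for the same reason: a bounded, uniformly separated subset of $\mathbb{R}^{n+1}$ is finite. This argument uses nothing about discrete gradients beyond the identity (4) and the boundedness property (B). Assumption 1 remains a hypothesis, as in [1], and is needed only in the passage to the limit.

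## References

[1] BAGIROV, A.M., KARASÖZEN, B. and SEZER, M., *Discrete gradient method: derivative-free method for nonsmooth optimization*, Journal of Optimization Theory and Applications, Vol. 137, pp. 317-334, 2008. Statement numbers refer to the preprint version.

[2] WOLFE, P., *A method of conjugate subgradients for minimizing nondifferentiable functions*, Mathematical Programming Study, Vol. 3, pp. 145-173, 1975.

[3] KIWIEL, K.C., *Improved convergence result for the discrete gradient and secant methods for nonsmooth optimization*, Journal of Optimization Theory and Applications, Vol. 144, pp. 69-75, 2010.

[4] KIMIAEI, M., BABAIE-KAFAKI, S. and AMINIFARD, Z., *An approximate conjugate subgradient algorithm with matrix parameter for derivative-free nonsmooth optimization problems*, arXiv:2606.29084, 2026.

[5] HIRIART-URRUTY, J.-B. and LEMARÉCHAL, C., *Convex Analysis and Minimization Algorithms II*, Springer-Verlag, Berlin, 1993.

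[6] CLARKE, F.H., *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[7] LI, Y. and LONG, P.M., *The relaxed online maximum margin algorithm*, Machine Learning, Vol. 46, pp. 361-387, 2002.
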